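\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bad}{\mathcal{B}}

\begin{document}

\title{Capacity of learning by random walks\\ in the binary perceptron problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary perceptron can be trained by a random walk that flips one weight at a time and never loses a learned pattern. In simulations, the constraint density reached in this way decreases with the number $N$ of weights, and the decrease has been attributed to the isolation of typical solutions. We determine the capacity of this learner rigorously when the patterns are presented slowly, so that the walk equilibrates in its cluster between presentations. The capacity is asymptotic to $0.688\ldots\sqrt N\ln N$ patterns. Typical solutions become isolated only later, at $0.904\ldots\sqrt N\ln N$ patterns. The walker fails earlier because it learns a pattern at the tip of a rare dead end. If it instead accepts each new pattern one flip deeper inside its half-space, it stores at least $(0.941\ldots-o(1))\sqrt N\ln N$ patterns, and so continues to learn when almost every solution is isolated. The isolation of typical solutions is therefore neither necessary nor sufficient for the failure of random-walk learning.
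\end{abstract}

\section{Introduction}

A perceptron with $N$ binary synapses can store about $0.833N$ random patterns. This value was predicted by Krauth and M\'ezard~\cite{KM} and has now been proved for Gaussian patterns~\cite{DS,Hu,Sh}. Simple local search falls far short of it. A basic example is the rule of Huang and Zhou~\cite{HZ10}, which is modelled on sequential search in sparse constraint satisfaction problems~\cite{Zhou}. The patterns arrive one at a time. When a new pattern is misclassified, the weights perform a random walk by single flips, among the configurations that classify all earlier patterns correctly, until the new pattern is learned too. In simulations this rule reached the constraint density $\alpha\approx0.36$ at $N=101$ and $\alpha\approx0.17$ at $N=1001$, and the data were fitted by $\alpha\propto N^{-0.302}$. Variants with double flips or several walkers do better, but their critical density also decreases with $N$~\cite{HZ10,HZ11}.

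Huang, Wong and Kabashima~\cite{HWK} set out to explain this decrease. From the entropy of solution-pairs at a given Hamming distance they concluded that solutions are isolated, and they proposed isolation as the reason why local search fails; see also~\cite{HK}. The geometric part of this proposal has been confirmed for typical solutions, first in the symmetric perceptron~\cite{PX,ALS1} and recently, by Gong and Li~\cite{GL}, in general models at every $\alpha>0$. The dynamical part is less clear. Some efficient algorithms succeed at small $\alpha$~\cite{KR}, by finding rare well-connected solutions~\cite{Bal,ALS2}. Stable and online algorithms cannot reliably find isolated solutions~\cite{GHLS,LS}, but this does not limit the number of patterns that a walker can learn. Barbier~\cite{Bar} has studied walks in the solution space of the symmetric model by non-rigorous methods. We know of no earlier rigorous determination of the capacity of a random-walk learner, even to its order of magnitude.

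In this paper we find this capacity, with its constant, in the limit of slow presentation. We also locate the onset of isolation exactly, and we show that a walker can fail before it or survive beyond it.

The mechanism is easy to describe. Each barely learned pattern forbids half of the flips, so a solution with $n$ such patterns has about $N2^{-n}$ neighbours. For a uniform solution, $n$ is Poisson with a mean $\lambda$ proportional to the number of patterns, and isolation sets in at $\lambda=\log_2N$. The walker samples pairs of neighbouring solutions, which is the endpoint $d=1/N$ of the pair landscape of~\cite{HWK}. For such pairs the mean is only $\lambda/2$. But the walker has about $\sqrt N$ occasions to fail. If it first satisfies a new pattern at a solution with a single neighbour, that neighbour violates the pattern and the walker is cut off for good. The capacity is reached when such dead ends have probability $N^{-1/2}$.

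Section~\ref{s:def} defines the model and states the results. Section~\ref{s:land} computes the quenched landscape of solutions and of neighbouring pairs. Section~\ref{s:conn} treats the connectivity of the solution space, and Section~\ref{s:dyn} the learning dynamics. Section~\ref{s:disc} compares the results with simulations and says what remains open. Two technical derivations are given in the appendices.

\section{Problem definition}\label{s:def}

Let $N$ be odd, and let the patterns $\xi^1,\xi^2,\ldots$ be independent and uniform in $\{\pm1\}^N$. By a gauge transformation all desired outputs are $+1$. The \emph{stability} of pattern $\mu$ at the weight vector $J\in\{\pm1\}^N$ is the odd integer $h_\mu(J)=\xi^\mu\cdot J$. The solution space is
\[
S_m=\{J:\ h_\mu(J)\ge1\text{ for all }\mu\le m\}.
\]
Joining solutions that differ in one weight gives a graph $G_m$. Its components are the \emph{clusters}, and a solution of degree zero is \emph{isolated}. The simple random walk on $G_m$ has the reversible law $\pi_m(J)\propto\deg J$.

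Fix an acceptance level $\kappa\in\{1,3\}$ and a time limit $T_{\max}$ with $\lceil N\ln^3N\rceil\le T_{\max}\le\infty$. The learner starts anywhere in $S_0$. At stage $m=0,1,\ldots$ it is in $S_m$ and does the following.
\begin{itemize}
\item \emph{Rest.} It walks on $G_m$ until it is in equilibrium. That is, its position is replaced by a sample from $\pi_m$ conditioned on its cluster. An isolated position is kept.
\item \emph{Search.} It continues the walk $X_0,X_1,\ldots$ on $G_m$ until the time $\tau=\min\{s\ge0:h_{m+1}(X_s)\ge\kappa\}$. If $\tau$ is finite and at most $T_{\max}$, stage $m+1$ begins at $X_\tau$. Otherwise the learner stops, and its capacity is $P_\kappa=m$.
\end{itemize}
For $\kappa=1$ the search is the single-weight-flip rule of~\cite{HZ10}. The rest expresses slow presentation, and it is absent from the simulations in~\cite{HZ10}.

The function $I(u)=(u-1-\ln u)/\ln2$ is decreasing on $(0,1]$. Define $u_1=0.3806\ldots$ and $u_3=0.5206\ldots$ by $I(u_1)=1/2$ and $I(u_3)=1/4$, and put
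\[
c_{\rm f}=\frac{\sqrt{\pi/8}}{\ln2}=0.904\ldots,\qquad c_1=2u_1c_{\rm f}=0.688\ldots,\qquad c_3=2u_3c_{\rm f}=0.941\ldots.
\]
We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

\begin{theorem}[Capacity]\label{t:cap}
\emph{(i)} $P_1/(\sqrt N\ln N)\to c_1$ in probability, and w.h.p.\ the learner with $\kappa=1$ ends at an isolated solution.

\emph{(ii)} For every $c<c_3$, w.h.p.\ $P_3\ge c\sqrt N\ln N$.
\end{theorem}

Throughout, $L=\ln N$, $\ell=\log_2N$ and
\[
\lambda=2m\Pr(\xi\cdot J=1)=(1+O(1/N))\,m\sqrt{8/(\pi N)},
\]
where $\xi$ is a uniform pattern. Thus $\lambda=\ell$ corresponds to $m\sim c_{\rm f}\sqrt N\ln N$.

\begin{theorem}[Onset of isolation]\label{t:freeze}
Let $m=O(\sqrt N\ln N)$. Then w.h.p.\ the fraction of isolated solutions is $\Phi((\lambda-\ell)/\sqrt\ell)+o(1)$, where $\Phi$ is the standard normal distribution function. All but a fraction $o(1)$ of the solutions are either isolated or in one common cluster.
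\end{theorem}

So the first learner stops while almost all solutions still form one cluster, and the second is still learning when almost all solutions are isolated. A bound of~\cite[Proposition~2.2]{GL} already gives isolation above a larger multiple of $\sqrt N\ln N$.

In the proofs $m\le M=\lfloor K\sqrt NL\rfloor$ for a fixed $K\ge1$, and all estimates are uniform in $m$. A pattern $\mu\le m$ is \emph{barely learned} at $J$ if $h_\mu(J)=1$, and $n(J)$ is the number of such patterns. A quantity is \emph{negligible} if it is $O(e^{-CL^3})$ for every $C$. The letters $c,C$ denote positive constants. We use standard concentration inequalities~\cite{BLM}. One of them is Talagrand's: if $F$ is convex and $b$-Lipschitz on $\mathbb R^N$, then $\Pr(|F(\xi)-\E F|>s)\le Ce^{-cs^2/b^2}$.

\section{Landscape of solutions and of neighbouring pairs}\label{s:land}

\subsection{The annealed ensembles}

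A \emph{configuration} $\sigma$ is a vertex $J$ of the cube in the \emph{vertex ensemble}, and a directed edge $(J,J')$ of the cube in the \emph{edge ensemble}. In both cases $J$ is its base point. It satisfies a pattern if all its vertices do. Let $Z_m$ count the configurations that satisfy the first $m$ patterns, and let $\langle\cdot\rangle$ be the uniform average over them. In the edge ensemble the base point has law $\pi_m$. Put $z_m=2^{N-m}$ for vertices and $z_m=N2^{N-m}$ for edges.

\begin{lemma}\label{l:size}
The following hold in both ensembles.

\emph{(a)} Let $\nu$ be a probability measure on configurations that gives each base point mass at most $2^{3M-N}$. With probability at least $1-\exp(-N^{0.09})$, the configurations that satisfy a uniform pattern have $\nu$-measure $\frac12+O(N^{-0.1})$.

\emph{(b)} W.h.p.\ $Z_m\ge z_me^{-L^3}$ for all $m\le M$.

\emph{(c)} $\E Z_m\le z_m$ and $\E Z_m^2\le z_m^2e^{O(L^2)}$.
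\end{lemma}

The proof is in Appendix~\ref{a:size}. We put $\tilde Z=\max(Z_m,z_me^{-L^3})$ and $\chi=Z_m/\tilde Z$. Thus $\chi\le1$, it depends only on the first $m$ patterns, and w.h.p.\ $\chi=1$ for all $m$.

Let $\sigma=(\sigma_1,\ldots,\sigma_r)$ consist of $r\in\{1,2\}$ replicas. We call it \emph{admissible} if $r=1$, or if its base points have $|J_1\cdot J_2|\le N^{4/5}$. The \emph{planted law} $\Pr_\sigma$ conditions each pattern on being satisfied by all the replicas. Under this law the patterns are independent.

\subsection{The quenched average}

The usual transfer from the planted law~\cite{ACO} would lose a factor $e^{L^3}$ here, whereas we need probabilities of order $N^{-1/2}$. The next lemma removes this loss for local functions. A pattern is \emph{near} if its stability at one of the base points is at most $N^{0.01}$. A function $F(\sigma,\xi^1,\ldots,\xi^m)\in[0,1]$ is \emph{local} if, for each $\sigma$, it depends only on the near patterns.

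\begin{lemma}\label{l:swap}
Let $F$ be local, with $f_-\le\E_\sigma F\le f_+$ for all admissible $\sigma$. Then, up to negligible terms,
\[
(1-o(1))f_-\le\E[\chi^r\langle F\rangle]\le(1+o(1))f_+,
\]
where $\langle\cdot\rangle$ averages over $r$ independent replicas. Moreover, if $r=1$ and $\max_\sigma\E_\sigma F$ is negligible, then $\E[\chi\langle F\rangle]$ is negligible even if $F$ is not local.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{e:plant}
\E[\chi^r\langle F\rangle]=\sum_\sigma\Pr(\sigma\text{ is satisfied})\,\E_\sigma[F\tilde Z^{-r}].
\end{equation}
With Lemma~\ref{l:size}(c), this gives the last assertion. Inadmissible pairs form a fraction at most $2\exp(-N^{0.6}/2)$ of all pairs, and there are at most $2^Me^{L^3}\tilde Z$ configurations. Their contribution is therefore negligible.

Fix an admissible $\sigma$. Call a sample of $m$ patterns \emph{stable} if the following holds for every set $A$ of at most $N^{0.05}$ patterns and every $\mu\in A$. Whenever at least $2^{N-2M}$ configurations satisfy the patterns outside $A$, a fraction $\frac12+O(N^{-0.1})$ of them satisfy pattern $\mu$. Each planted pattern has density at most $5$ with respect to the uniform law. By Lemma~\ref{l:size}(a) and a union bound, a planted sample is stable except with negligible probability.

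Two stable samples that differ only in such a set $A$ have values of $\tilde Z$ that agree up to a factor $1+o(1)$. Indeed, if their common patterns leave fewer than $z_me^{-L^3}$ configurations, the two values are equal. Otherwise we add the patterns of $A$ one at a time, and both counts are $(1+o(1))2^{-|A|}$ times the common count.

Now take independent planted samples $\Xi,\Xi'$. Let $A$ be the set of indices whose pattern is near in at least one of them. Except with negligible probability, $|A|\le N^{0.05}$. Exchanging the patterns in $A$ between the two samples preserves their joint law. It turns $\Xi$ into a sample $\Xi''$ with $F(\Xi'')=F(\Xi')$ and, except with negligible probability, $\tilde Z(\Xi'')=(1+o(1))\tilde Z(\Xi)$. Hence
\[
\E_\sigma[F\tilde Z^{-r}]=(1+o(1))\,\E_\sigma F\;\E_\sigma\tilde Z^{-r}
\]
up to a negligible multiple of $z_m^{-r}$. Insert this in~\eqref{e:plant}. The errors have a negligible sum by Lemma~\ref{l:size}(c). The weights $\Pr(\sigma\text{ is satisfied})\E_\sigma\tilde Z^{-r}$ sum to $\E\chi^r-o(1)=1-o(1)$.
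\end{proof}

\subsection{Barely learned patterns and dead ends}

Write $y_i^\mu=J_i\xi_i^\mu$. Flipping weight $i$ adds $-2y_i^\mu$ to $h_\mu$. The flip is allowed exactly when $y_i^\mu=-1$ for every barely learned $\mu$. A \emph{dead end} is a solution of degree one, and $\Lambda_m$ is the set of dead ends.

\begin{lemma}\label{l:pois}
\emph{(a)} Let $\lambda\ge1$. Put $\lambda'=\lambda$ for vertices and $\lambda'=\lambda/2$ for edges, and let $p_k=e^{-\lambda'}\lambda'^k/k!$. Then $\chi\langle\one\{n(J)=k\}\rangle/p_k\to1$ in mean square, uniformly in $k\le L^{3/2}$.

\emph{(b)} If $\lambda=2u\ell$ with $u\in[\frac14,\frac34]$, then w.h.p.\ $\pi_m(\Lambda_m)\ge N^{-I(u)-o(1)}$.
\end{lemma}

\begin{proof}
(a) With one planted replica, $n(J)$ is binomial with mean $\lambda'(1+O(N^{-1/2}))$. For an admissible pair, split $\xi\cdot J_1$ into the independent sums over the coordinates where $J_1,J_2$ agree and disagree. The local limit theorem shows that a planted pattern is barely learned at a given base point with probability $(1+O(N^{-1/5}))\lambda'/m$, and at both with probability $O(1/N)$. By the multinomial formula,
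\[
{\Pr}_\sigma\bigl(n(J_1)=n(J_2)=k\bigr)=(1+o(1))p_k^2 .
\]
Since $p_k\ge e^{-O(L^2)}$, Lemma~\ref{l:swap} gives the first two moments.

(b) Use the edge ensemble with $k=\lceil\ell+\sqrt\ell\rceil$, so that $p_k=N^{-I(u)+o(1)}$. Given $n(J)=k$, each flip other than the planted one is allowed with probability at most $2^{-k}$. The local event $\{n(J)=k,\ \deg J\ge2\}$ thus has planted probability $o(p_k)$. Apply Lemma~\ref{l:swap}, Markov's inequality and (a).
\end{proof}

\section{Connectivity of the solution space}\label{s:conn}

\subsection{Typical and open solutions}

Fix a small $\delta\in(0,1/100]$ and put
\[
t=\lfloor N^{\delta^2/100}\rfloor,\qquad a=t^{0.55},\qquad\eta=t^{-1/10}.
\]
For a solution $J$ let $A=\{\mu:h_\mu\le a\}$ and $\theta_\mu=(h_\mu+a)^{-0.6}$. We call $J$ \emph{typical} if it has the following four properties.
\begin{itemize}
\item[(T1)] Every $h_\mu\le\sqrt NL^2$. For every $w\ge1$, at most $wL^4$ patterns have $h_\mu\le w$.
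\item[(T2)] For every set $B$ of at most $(1-\delta/2)\ell$ patterns, each sign vector on $B$ equals $(y_i^\mu)_{\mu\in B}$ for $(1\pm N^{-\delta/6})N2^{-|B|}$ coordinates $i$.
\item[(T3)] For all $i$ and $\nu$,
\[
\Bigl|\sum_{\mu\in A}y_i^\mu\Bigr|\le t^{0.29},\qquad\Bigl|\sum_\mu\theta_\mu y_i^\mu\Bigr|\le\frac12,\qquad\Bigl|\sum_{\mu\ne\nu}\theta_\mu\,\xi^\mu\cdot\xi^\nu\Bigr|\le N^{0.6}.
\]
\item[(T4)] Let $\rho$ be any probability measure on sets of at most $(1-\delta)\ell$ patterns, and let $f_\rho(y)=\sum_B\rho(B)2^{|B|}\one\{y^\mu=-1\text{ for all }\mu\in B\}$. With $y$ uniform in $\{\pm1\}^m$,
\[
\frac1N\sum_i(1-f_\rho(y_i))_+\le\E_y(1-f_\rho(y))_++N^{-\delta/3}.
\]
\end{itemize}

\begin{lemma}\label{l:typ}
In both planted ensembles with $r=1$, the base point is typical except with negligible probability.
\end{lemma}

\begin{proof}
The planted edge law has density $e^{O(L)}$ with respect to the planted vertex law, so we treat the latter. Properties (T1) and (T2) follow from Chernoff bounds. For (T2) there are $e^{O(L^2)}$ cases, and planting increases the probability of each by at most $2^{|B|}$.

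For (T3), condition on stabilities that satisfy (T1). Then $|A|\le aL^4$ and $\sum_\mu\theta_\mu^2\le CL^4a^{-0.2}$. For fixed $i$ the $y_i^\mu$ are independent, with means $h_\mu/N$. So the first two sums have mean $o(1)$, and Hoeffding's inequality applies. Given $\xi^\nu$, the products $\xi^\mu\cdot\xi^\nu$ are independent. They have means $h_\mu h_\nu/N\le L^4$ and are subgaussian at scale $\sqrt N$, by Hoeffding's inequality for sampling without replacement. This bounds the third sum.

For (T4), first take unconditioned patterns. Let $\Psi$ be the supremum over $\rho$ of the difference between the two averages. Symmetrization and the contraction principle give
\[
\E\Psi\le2\,\E\max_B\frac1N\sum_i\varepsilon_i2^{|B|}\one\{y_i^\mu=-1\text{ for all }\mu\in B\},
\]
with independent signs $\varepsilon_i$. By Bernstein's inequality this is $O(LN^{-\delta/2})$. Each column $y_i$ changes $\Psi$ by at most $1/N$, so $\Pr(\Psi>N^{-\delta/3})\le\exp(-cN^{1-2\delta/3})$. Planting multiplies this by at most $2^m$.
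\end{proof}

The \emph{reflected walk} on $\{1,3,5,\ldots\}$ moves by $\pm2$ with equal probabilities, except that it always moves from $1$ to $3$. Let $k_s(h)$ be the probability that it is at $1$ after $s\ge1$ steps from $h$. Its invariant measure is $g(1)=\frac12$, $g(h)=1$ for $h\ge3$. Therefore
\begin{equation}\label{e:k}
k_s(h)\le\min\Bigl(\frac12,\frac C{\sqrt s}\Bigr),\qquad\sum_hg(h)k_s(h)=\frac12,\qquad\sum_hk_s(h)\le\frac34 .
\end{equation}
Define the local function
\[
b(J)=\max_{1\le s\le t}\sum_\mu k_s(h_\mu(J)).
\]
A solution is \emph{thin} if $n(J)>(1-\delta)\ell$. It is \emph{open} if it is typical, it is not thin, and $b(J)\le(1-3\delta)\ell$.

\subsection{Short walks on single instances}

In the rest of this section and the next, a statement about walks refers to fixed patterns unless we say otherwise. We first show that, for a short time, the stabilities behave like independent reflected walks. This is a rigorous discrete counterpart of the memoryless chains of~\cite{Bar}.

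Suppose that
\begin{equation}\label{e:hyp}
J\text{ is typical},\qquad n(J)\le(1-\delta)\ell+1,\qquad b(J)\le(1-2\delta)\ell .
\end{equation}
For $\theta\in\{0,t^{-0.3}\}$ define the \emph{$\theta$-walk} from $J$ as follows. Let $B_s$ be the set of barely learned patterns after $s$ steps. The walk is stopped at the first $s\ge1$ with $|B_s|>(1-\delta)\ell$. Until then, it makes an allowed flip of a weight $i$ that it has not flipped before, chosen with probability proportional to $1-\theta\sum_{\mu\in A\setminus B_s}y_i^\mu$. Here $A$, $y$ and $h_\mu$ refer to $J$. By (T3) these weights are $1+o(1)$. Put $j=\lfloor\delta\ell/3\rfloor$.

\begin{lemma}\label{l:short}
\emph{(a)} For $1\le s\le t$ and every set $V$ of at most $j$ patterns, the probability that the walk makes $s$ steps and $V\subseteq B_s$ is at most $2\prod_{\mu\in V}k_s(h_\mu)$.

\emph{(b)} The walk is stopped by time $t$ with probability at most $t^{-10}$.

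\emph{(c)} For $\theta=t^{-0.3}$, with positive probability it makes $t$ steps and then has stability at least $(h_\mu+a)/4$ for every $\mu$.
\end{lemma}

\begin{proof}
Let $B$ be the current set of barely learned patterns, and let $v$ be a sign vector on $V\setminus B$. Apply (T2) to $B\cup V$, and to $B\cup V\cup\{\mu\}$ for each $\mu\in A$. Each class of coordinates has size at least $N^{\delta/2}/2$, at most $t$ coordinates have been used, and $|A|\le t$. So the next flip has signs $v$ on $V\setminus B$ with probability
\begin{equation}\label{e:step}
\bigl(1+O(tN^{-\delta/6})\bigr)\;2^{-|V\setminus B|}\Bigl(1-\theta\sum_{\mu\in(V\cap A)\setminus B}v_\mu\Bigr).
\end{equation}
Without the first factor, \eqref{e:step} defines a Markov chain for the stabilities in $V$. As $t^2N^{-\delta/6}\to0$, every trajectory of these stabilities of length at most $t$ is at most twice as likely for the $\theta$-walk as for this chain.

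The increments $-2v_\mu$ of the chain have an increasing density with respect to independent signs. By Harris's inequality and Strassen's theorem, they can be coupled to dominate independent signs coordinatewise. The chain therefore stays above independent reflected walks with the same initial values. The order is preserved because all differences are multiples of $4$. This proves (a).

Summing (a) over $V$ bounds the $j$th factorial moment of $|B_s|$ by $2b(J)^j$. The probability of stopping at time $s$ is thus at most
\[
2\Bigl(\frac{1-2\delta}{1-4\delta/3}\Bigr)^j\le2e^{-2\delta j/3}\le t^{-20},
\]
which gives (b).

For (c), take $V=\{\mu\}$. Each increment of the chain has conditional mean at least $2\theta$ if $\mu\in A$, and at least $0$ otherwise. By Azuma's inequality, the final stability is at least $a$ in the first case and at least $h_\mu-a/2$ in the second, except with probability $\exp(-ct^{0.1})$. A union bound over $\mu$ and (b) finish the proof.
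\end{proof}

\subsection{The giant cluster}

We now connect such solutions by raising all their stabilities. This is in the spirit of the majority constructions of~\cite{KR,ALS2}.

\begin{lemma}\label{l:giant}
The solutions whose stabilities are all at least $\sqrt NL$ lie in one cluster $\Gamma_m$. This cluster contains every solution that satisfies~\eqref{e:hyp}. In particular, an open solution of $G_m$ lies in $\Gamma_m$, and it lies in $\Gamma_{m+1}$ if it is a typical solution of $G_{m+1}$.
\end{lemma}

\begin{proof}
Take two solutions with all stabilities at least $\sqrt NL$, and flip the weights where they differ in a uniformly random order. At every step each stability has mean at least $\sqrt NL$. By Hoeffding's inequality it is non-positive with probability at most $e^{-cL^2}$. So some order stays in $S_m$.

Let $J$ satisfy~\eqref{e:hyp}, and follow a path given by Lemma~\ref{l:short}(c). Put $w_i=1-\sum_\mu\theta_\mu y_i^\mu\in[\frac12,\frac32]$. By (T1) and (T3), a sum over the weights not yet flipped gives
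\[
-\frac1N\sum_iw_iy_i^\nu=\theta_\nu+O(N^{-0.4}),\qquad\text{where }\theta_\nu\ge N^{-0.31}.
\]
Take independent uniform $U_i\in[0,1]$, and flip each of these weights at time $NU_i/w_i$, up to time $\lfloor N^{0.9}\rfloor$. By an integer time $s$, the stability of $\nu$ has gained a sum of independent bounded terms, with mean at least $s\theta_\nu$ and variance at most $6s$. By Bernstein's inequality, w.h.p.\ no such gain falls short of its mean by more than $L\sqrt s+L^2$, and no unit time interval contains more than $L^2$ flips. During $[s,s+1]$ the stability of $\nu$ is then at least
\[
\frac{h_\nu+a}4+s\theta_\nu-L\sqrt s-3L^2\ \ge\ \frac{s\theta_\nu}2+\frac{h_\nu+a}4-\frac{L^2(h_\nu+a)^{0.6}}2-3L^2\ >\ \frac{s\theta_\nu}2 .
\]
So the path stays in $S_m$, and it ends with all stabilities above $\sqrt NL$.

For the last assertion, one more pattern raises $n$ by at most $1$ and $b$ by at most $\frac12$.
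\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:freeze}]
Work in the planted vertex ensemble. Given the stabilities, with $n\le L^2$, the degree has mean $(1+o(1))N2^{-n}$. Its variance is at most its mean, because two flips are negatively correlated. The binomial variable $n$ lies within $\ell^{1/4}$ of $\ell$, or above $L^2$, with probability $o(1)$. Hence the local events $\{\deg J=0\}$ and $\{n(J)>\ell\}$ differ with probability $o(1)$. Lemmas~\ref{l:swap} and~\ref{l:pois}(a) and the normal approximation of the Poisson law give the fraction of isolated solutions. (For $\lambda<1$, Lemma~\ref{l:swap} alone suffices.) This finishes the proof if $\lambda\ge1.1\ell$.

Let $\lambda<1.1\ell$. If $J$ is not isolated, let $J'$ be obtained by its first allowed flip $i$. This index is determined by the barely learned patterns. Given these patterns and all stabilities, the other $y_i^\mu$ are independent with means $h_\mu/N$. Up to total variation $o(1)$, the stabilities that are at most $2t+3$ therefore make one step of independent reflected walks.

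A planted stability takes each value with probability at most $\lambda/m$. By~\eqref{e:k}, $n(J')$ and the $t$ sums that define $b(J')$ can thus be replaced by sums of independent $[0,1]$-valued variables with means at most $3\lambda/4\le0.825\ell$. By Chernoff's bound, each exceeds $0.97\ell$ with probability at most $N^{-0.01}$. These events are local, so Lemma~\ref{l:swap} applies. By Lemmas~\ref{l:swap} and~\ref{l:typ}, only a negligible fraction of the solutions have an atypical neighbour. So, apart from a fraction $o(1)$, every solution is isolated or has an open neighbour. Lemma~\ref{l:giant} completes the proof.
\end{proof}

\section{Dynamics of learning}\label{s:dyn}

\subsection{The walk in equilibrium}

Call a solution \emph{good} if it is open, or if it has a neighbour and all its neighbours are open. Good solutions lie in $\Gamma_m$. Let $\Bad_m$ be the set of the other, \emph{bad}, solutions. The next lemma shows that they are much rarer than dead ends.

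\begin{lemma}\label{l:bad}
Let $u\in[\frac14,\frac34]$ and $\lambda\le2u\ell$. With $\chi$ taken in the edge ensemble,
\[
\E[\chi\,\pi_m(\text{\rm thin})]\le N^{-I(u)+O(\delta)},\qquad\E[\chi\,\pi_m(\Bad_m)]\le N^{-2I(u)+O(\delta)} .
\]
\end{lemma}

\begin{proof}
Under the planted law of an edge $(J,J')$, a pattern has stability $h$ at $J$ with probability at most $(1+o(1))g(h)\lambda/m$. No pattern is barely learned at both ends. By~\eqref{e:k}, the quantities
\[
n(J),\qquad n(J)+n(J'),\qquad2\sum_\mu k_s(h_\mu(J))
\]
are sums of independent $[0,1]$-valued variables. Up to factors $1+o(1)$, their means are at most $u\ell$, $2u\ell$ and $2u\ell$.

Let $U$ be the set of solutions that are atypical or have $b>(1-3\delta)\ell$. Chernoff's bound and Lemmas~\ref{l:swap} and~\ref{l:typ} give the first claim. They also bound both $\E[\chi\,\pi_m(U)]$ and $\E[\chi\langle\one\{J,J'\text{ thin}\}\rangle]$ by $N^{-2I(u)+O(\delta)}$.

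A bad solution outside $U$ with positive degree is thin, and it has a neighbour that is thin or in $U$. By (T2) its degree is at most $4N^\delta$. Counting edges gives
\[
\pi_m(\Bad_m)\le\pi_m(U)+4N^\delta\bigl(\pi_m(U)+\langle\one\{J,J'\text{ thin}\}\rangle\bigr).\qedhere
\]
\end{proof}

Although only a polynomially small fraction of the flips may be allowed at any one time, the walk spreads its flips evenly over the weights.

\begin{lemma}\label{l:equi}
Start the simple random walk at a good solution. Its first $t$ flips are of distinct weights with probability at least $1-\eta$. For every set $D$ of weights, the expected number of these flips that lie in $D$ is $t(|D|/N\pm\eta)$.
\end{lemma}

\begin{proof}
First let the starting point be open. Until the $0$-walk is stopped, it has at least $N^\delta/2$ available flips. So a step uses one of any $t+1$ specified weights with probability $O(tN^{-\delta})$. By Lemma~\ref{l:short}(b), the simple random walk can be coupled to agree with an unstopped $0$-walk for $t$ steps, except with probability $O(t^{-10})$.

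Fix $\sqrt t\le s<t$, and let $\rho$ be the law of $B_s$ given that the $0$-walk is not stopped by time $s$. By (T2), the law of the next flip is within $O(t^{-10})$ in $\ell^1$ of $(f_\rho(y_i)/N)_i$. Put $p=Ct^{-1/4}$. Lemma~\ref{l:short}(a) and~\eqref{e:k} give $\rho(V\subseteq B)\le3p^{\min(|V|,j)}$. Now $\E_yf_\rho=1$, and
\begin{align*}
\E_yf_\rho^2&=\sum_{B,B'}\rho(B)\rho(B')2^{|B\cap B'|}=\sum_B\rho(B)\sum_{V\subseteq B}\rho(V\subseteq B')\\
&\le1+3\bigl((1+p)^\ell-1\bigr)+3Np^j=1+O(Lt^{-1/4}).
\end{align*}
By (T4), the next flip is uniform up to total variation $O(\sqrt L\,t^{-1/8})=o(\eta)$. The first $\sqrt t$ steps contribute $o(\eta t)$ flips.

If the starting point is not open, the first step leads to an open solution. We apply the argument there, counting the first flip among the specified weights.
\end{proof}

Put $H=\lfloor\eta N\rfloor$ and $T=\lceil NL^3\rceil$. For a path, let $R(s,s')$ be $s'-s$ minus the number of distinct weights flipped between times $s$ and $s'$. Let $\beta(s,s')$ be the number of times in $[s,s']$ at which the walk is at a bad solution.

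\begin{lemma}\label{l:path}
Except with probability $e^{-cL^2}$, the walk satisfies, for all $0\le s<s'\le T$,
\begin{align}
R(s,s')&\le t\beta(s,s')+6\eta(s'-s)+t^2&&\text{if }s'-s\le H,\label{e:rep}\\
|X_s\cdot X_{s'}|/N&\le C\eta+Ct\beta(s,s')/N&&\text{if }s'-s\ge NL/2.\label{e:ov}
\end{align}
\end{lemma}

\begin{proof}
Fix $s,s'$ and cut $[s,s']$ into blocks of $t$ steps. A block that starts at a bad solution adds at most $t$ to $R$. For any other block, apply Lemma~\ref{l:equi} to the set of the at most $\eta N$ weights flipped since time $s$. The block adds an amount $Y\in[0,t]$ of conditional mean at most $3\eta t$, so the conditional mean of $e^{Y/t}$ is at most $e^{6\eta}$. These amounts therefore sum to at most $6\eta(s'-s+t)+tL^2$, except with probability $e^{-L^2}$. This gives~\eqref{e:rep}.

Let $q_i=X_s\cdot X_{s+it}/N$. Apply Lemma~\ref{l:equi} to the set where $X_{s+it}$ differs from $X_s$. If $X_{s+it}$ is good, the conditional mean of $q_{i+1}$ is $(1-2t/N)q_i+O(\eta t/N)$. In all cases $|q_{i+1}-q_i|\le2t/N$. On solving this recursion, the initial value contributes at most $1/N$, and the errors contribute $O(\eta+t\beta/N)$. By Azuma's inequality the martingale part is at most $L\sqrt{t/N}$, except with probability $e^{-cL^2}$. This gives~\eqref{e:ov}. A union bound over $s,s'$ ends the proof.
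\end{proof}

\subsection{Where a new pattern is learned}

The new pattern $\xi$ is independent of the walk on $G_m$. We may therefore fix the path and average over $\xi$. The following first-passage estimates are derived in Appendix~\ref{a:pass}.

\begin{lemma}\label{l:pass}
Fix a path $x_0,\ldots,x_s$ in the cube with $1\le s\le T$. Put $R_v=R(s-v,s)$ and $\bar s=\min(s,H)$. Let $\tau$ be the first time $s'$ with $\xi\cdot x_{s'}\ge\kappa$.

\emph{(a)} Let $k\ge1$ be an integer, and suppose that $R_v\le7\eta v+k+t^2$ for all $v\le\bar s$. Then, with $C=C(\delta)$,
\[
\Pr(\tau\ge1,\ s-k<\tau\le s)\le L^Ct^2k/\sqrt{N\bar s}.
\]

\emph{(b)} If $\kappa=1$, $s\le H$ and $R_v\le\sqrt\eta\,v$ for all $v\le s$, then $\Pr(\tau=s)\ge c/N$.
\end{lemma}

These estimates let us compare the point where a pattern is learned with a sample from $\pi_m$.

\begin{lemma}\label{l:hit}
Fix the first $m$ patterns, start the walk from $\pi_m$, and average over the walk and the new pattern.

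\emph{(a)} For every set $\mathcal A\supseteq\Bad_m$,
\[
\Pr(\tau>T\text{ or }X_\tau\in\mathcal A)\le N^\delta\pi_m(\mathcal A)+N^{-2}.
\]

\emph{(b)} If $\kappa=1$ and $\pi_m(\Bad_m)\le\eta\,\pi_m(\Lambda_m)$, then
\[
\Pr(1\le\tau\le T,\ X_\tau\in\Lambda_m)\ge N^{-\delta}\pi_m(\Lambda_m).
\]
\end{lemma}

\begin{proof}
(a) Write $p=\pi_m(\mathcal A)$, and work on the event of Lemma~\ref{l:path}. Call a time $s$ \emph{marked} if $X_s\in\mathcal A$.

We first bound $\Pr(\tau>T)$. By stationarity, $\beta(0,T)\le N/(tL^3)$ except with probability $2tL^6p$. In that case, by~\eqref{e:ov}, the positions $x_i=X_{i\lfloor NL\rfloor}$, $1\le i\le L^2$, have pairwise overlaps $O(L^{-3})$. The convex function
\[
F(\xi)=\Bigl(N^{-1}\sum_i(\xi\cdot x_i)_+^2\Bigr)^{1/2}
\]
is then $\sqrt2$-Lipschitz, and $\E F^2=\lfloor L^2\rfloor/2$. By Talagrand's inequality, $F\ge1$ except with probability $e^{-cL^2}$. Finally, $F\ge1$ implies $\tau\le T$.

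The case $\tau=0$ contributes at most $p$. For a marked time $s\in[1,T]$, let $k(s)$ be the largest $v\le\min(s,H)$ such that $[s-v,s]$ contains at least $\eta v/t$ marked times. The value $v=1$ qualifies. By~\eqref{e:rep}, the hypothesis of Lemma~\ref{l:pass}(a) holds at $s$ for every $k\ge k(s)$.

Fix a power of two $k\le2H$ and an integer $1\le i\le\lceil T/k\rceil$. Consider the marked times $s\le T$ in $((i-1)k,ik]$ with $k/2<k(s)\le k$. If one exists, then $[(i-2)k,ik]$ contains at least $\eta k/(2t)$ marked times. By stationarity and Markov's inequality, this has probability at most $6tp/\eta$. Apply Lemma~\ref{l:pass}(a) at the last of the times considered, which is at least $ik/2$. Given the path, $\tau$ is one of these times with probability at most
\[
L^Ct^2k\big/\sqrt{N\min(ik/2,H)} .
\]
The sum of this bound over $i$ and over the $O(L)$ values of $k$ is $O(L^{C+4}t^2\eta^{-1/2})$. Hence $\Pr(1\le\tau\le T,\ X_\tau\in\mathcal A)\le t^4p+e^{-cL^2}$, and (a) follows.

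(b) Fix $1\le s\le H$ and condition on $X_s\in\Lambda_m$. By reversibility, the path read backwards is a simple random walk started from $\pi_m(\cdot\mid\Lambda_m)$. At each time it is bad with probability at most $\pi_m(\Bad_m)/\pi_m(\Lambda_m)\le\eta$. Applying Lemma~\ref{l:equi} to blocks as before, we find that $R_{\min(t,s)}=0$ with probability at least $1-2\eta$, and that $\E R_v\le8\eta v$ for $t\le v\le s$.

Use Markov's inequality at the $O(L)$ values $v=\min(2^it,s)$. Since $R_v$ is non-decreasing, with probability $1-O(L\sqrt\eta)$ we have $R_v\le\sqrt\eta\,v$ for all $v\le s$. Lemma~\ref{l:pass}(b) now gives $\Pr(\tau=s,\ X_s\in\Lambda_m)\ge c\,\pi_m(\Lambda_m)/N$. Summing over $s\le H$ proves (b).
\end{proof}

\subsection{The capacity}

\begin{proof}[Proof of Theorem~\ref{t:cap}]
Let $m(u)$ be the largest $m$ with $\lambda\le2u\ell$, so that $m(u)\sim2uc_{\rm f}\sqrt NL$. Fix $u_*\in(u_1,u_3)$. Then $2I(u_*)>\frac12$, and we take $\delta$ small in terms of this gap.

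For every $m\le m(u_*)$, run an auxiliary walk on $G_m$ from $\pi_m$, independently given the patterns. Let $\tau_m$ be its search time for pattern $m+1$, and let $Y_m$ be its position at that time. We claim that w.h.p.\ the following hold for all these $m$.
\begin{enumerate}
\item The walk starts at a good solution, $\tau_m\le T$, and $Y_m$ is good in $G_m$.
\item Among $Y_m$ and its neighbours, those in $S_{m+1}$ are typical in $G_{m+1}$.
\end{enumerate}
We may assume that $\chi=1$ at every stage. By Lemmas~\ref{l:bad} and~\ref{l:hit}(a), the first statement fails with total probability at most
\[
M\bigl(N^{-2I(u_*)+O(\delta)}+N^{-2}\bigr)=o(1).
\]
For the second, Lemma~\ref{l:typ} shows that the expected number of atypical solutions of $G_{m+1}$ is a negligible multiple of $2^{N-m}$. When $\chi=1$, every vertex has $\pi_m$-mass at most $e^{L^3}2^{m-N}$. So the stationary walk comes within distance one of such a solution by time $T$ only with negligible probability. This proves the claim.

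We couple the learner with these walks. If it is in $\Gamma_m$ and the $m$th walk starts in $\Gamma_m$, we use that walk for its rest and search. This is legitimate because the starting point, given that it lies in $\Gamma_m$, has the law required by the rest. Since $\Gamma_0$ is the whole cube, the learner visits $Y_0,Y_1,\ldots$ up to and including the first $Y_m\notin\Gamma_{m+1}$.

If $Y_m$ is open in $G_m$, then $Y_m\in\Gamma_{m+1}$ by Lemma~\ref{l:giant}. Otherwise it has neighbours in $G_m$, all of them open, and those that satisfy the new pattern lie in $\Gamma_{m+1}$. Therefore
\begin{equation}\label{e:dich}
Y_m\in\Gamma_{m+1}\quad\text{or}\quad Y_m\text{ is isolated in }G_{m+1}.
\end{equation}

\emph{Part (ii).} For $\kappa=3$, every neighbour of $Y_m$ satisfies the new pattern, so $Y_m\in\Gamma_{m+1}$ at every stage. Thus w.h.p.\ $P_3\ge m(u_*)$, and $u_*$ can be arbitrarily close to $u_3$.

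\emph{Part (i), lower bound.} Let $\kappa=1$. Fix a small $\varepsilon>0$, take $u_*=u_1+2\varepsilon$, and take $\delta$ small in terms of $\varepsilon$. Apply Lemma~\ref{l:hit}(a) to the set of solutions that are bad or thin. By Lemma~\ref{l:bad}, some $Y_m$ with $m\le m(u_1-\varepsilon)$ is thin with probability at most $MN^{-I(u_1-\varepsilon)+O(\delta)}+o(1)=o(1)$. A good solution that is not thin is open, or else it belongs to the set $U$ in the proof of Lemma~\ref{l:bad}. That proof bounds $\E[\chi\,\pi_m(U)]$ by $N^{-2I(u_*)+O(\delta)}$, so we may include $U$ in the set to which Lemma~\ref{l:hit}(a) is applied. Then w.h.p.\ all these $Y_m$ are open, and $P_1\ge m(u_1-\varepsilon)$.

\emph{Part (i), upper bound.} Let $m(u_1+\varepsilon)<m\le m(u_*)$, and let $\mathcal D_m$ be the event that $1\le\tau_m\le T$ and $Y_m\in\Lambda_m$. On this event the only neighbour of $Y_m$ is the previous position of the walk, which violates the new pattern. So $Y_m$ is isolated in $G_{m+1}$.

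Let $q_m$ be the probability of $\mathcal D_m$ given the first $m$ patterns and the earlier walks. By Lemmas~\ref{l:pois}(b) and~\ref{l:bad}, for each such $m$ we have w.h.p.
\[
\pi_m(\Lambda_m)\ge N^{-1/2+\delta},\qquad\pi_m(\Bad_m)\le\eta N^{-1/2}.
\]
Lemma~\ref{l:hit}(b) then gives $q_m\ge N^{-1/2}$. By Markov's inequality, w.h.p.\ this holds for at least half of these stages, whose number is of order $\sqrt NL$. So $\sum_mq_m\to\infty$ in probability. The process $\prod_{m'\le m}e^{q_{m'}}(1-\one_{\mathcal D_{m'}})$ is a supermartingale, and hence w.h.p.\ some $\mathcal D_m$ occurs.

By~\eqref{e:dich}, the learner is at an isolated solution by stage $m(u_*)+1$. It never moves again, and it classifies each later pattern correctly with probability $\frac12$. Thus w.h.p.\ $P_1\le m(u_1+2\varepsilon)+L$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Discussion and Conclusion}\label{s:disc}

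Under slow presentation, learning by single flips reaches the constraint density
\[
\alpha(N)=(0.688\ldots+o(1))\,\frac{\ln N}{\sqrt N}.
\]
This confirms that the critical density vanishes as $N$ grows, and it shows that the decay is not a pure power law. The leading term has no fitted parameter. It gives $0.32$ at $N=101$ and $0.15$ at $N=1001$, against the values $0.36$ and $0.17$ measured without rests in~\cite{HZ10}. Between these two sizes it has the effective exponent $0.32$, against the fitted $0.302$.

The theorems also refine the explanation proposed in~\cite{HWK}. The walker does end at an isolated solution, but at a time when such solutions are rare and almost all solutions are connected. The failure is governed by the large deviations of neighbouring pairs, together with the rule for accepting a pattern. Moving the acceptance level by one flip carries the learner across the onset of isolation.

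Three questions remain open. First, the rest is used in the proof, and we have not bounded how long it must be. We conjecture that $c_1$ is also the capacity constant without rests. Second, for $\kappa=3$ we have proved only a lower bound. We expect it to be sharp, since a dead end attached to a solution of degree two should have probability $N^{-2I(u)+o(1)}$. Third, the same heuristic applies to double flips. There the patterns of stability $1$ or $3$ have mean number $3\lambda/2$ on an edge, and each forbids a quarter of the moves. This predicts $1.94\sqrt N\ln N$ patterns, or $\alpha\approx0.42$ at $N=1001$, where $0.41$ was measured~\cite{HZ10}. At $N=101$ the same formula gives $0.89$ against the measured $0.63$, but $\alpha$ is then far from small. We have not proved this prediction.

\appendix

\section{Derivation of Lemma~\ref{l:size}}\label{a:size}

We add the patterns one at a time, as in~\cite{Tal,PX}.

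(a) For a unit vector $v$ and uniform $J$, we have $\E e^{(v\cdot J)^2/4}\le\sqrt2$. The law of the base point under $\nu$ has relative entropy at most $3M\ln2$ from the uniform law. The entropy inequality therefore gives $\nu((v\cdot J)^2)\le CM$. So $\Sigma=\nu(JJ^{\top})$ has norm at most $CM$ and trace $N$.

For real $x$, the function $F_x(\xi)=\nu((\xi\cdot J/\sqrt N-x)_+)$ is convex and $\sqrt{CM/N}$-Lipschitz. Put $\varepsilon=N^{-0.1}$. By Talagrand's inequality, $|F_x-\E F_x|\le\varepsilon^2$ except with probability $C\exp(-cN^{0.1}/L)$. A configuration satisfies $\xi$ if $\xi\cdot J>2$, and only if $\xi\cdot J>0$. The measure in question thus lies between $(F_\varepsilon-F_{2\varepsilon})/\varepsilon$ and $(F_{-\varepsilon}-F_0)/\varepsilon$. By the Berry--Esseen theorem, both have mean $\frac12+O(\varepsilon)$.

(b) For two vertices with overlap $q=J_1\cdot J_2/N$,
\begin{equation}\label{e:Q}
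Q(q):=\E\,{\rm sgn}(\xi\cdot J_1)\,{\rm sgn}(\xi\cdot J_2)\le\frac2\pi q+Cq^2+CN^{-1/2}.
\end{equation}
For $|q|\le\frac12$ this follows from the two-dimensional Berry--Esseen theorem, and otherwise it is trivial.

Stop at the first $m$ for which the claimed bound fails. Before that, (a) applies to the uniform measure $\nu$ on the satisfied configurations. Write
\[
2Z_{m+1}/Z_m=1+\Delta-d,\qquad\Delta=\nu({\rm sgn}\,\xi^{m+1}\cdot J),\qquad0\le d\le2\nu(\xi^{m+1}\cdot J=1).
\]
Given the first $m$ patterns, $\E\Delta=0$ and $\E d=O(N^{-1/2})$. Under $\nu\otimes\nu$, the means of $q$ and $q^2$ are both at most $\|\Sigma\|/N$. Hence~\eqref{e:Q} gives $\E\Delta^2=O(M/N)$.

By (a), w.h.p.\ $\Delta-d=o(1)$ at all these steps, and then $\ln(1+\Delta-d)\ge\Delta-2\Delta^2-5d$. Summed over at most $M$ steps, the terms $\Delta$ form a martingale of variance $O(L^2)$, and the other terms have total mean $O(L^2)$. By the inequalities of Doob and Markov, all partial sums exceed $-L^3$ with probability $1-O(1/L)$.

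(c) The first moment bound is immediate. For vertices, let $q$ be the overlap of a uniform pair. By~\eqref{e:Q},
\[
\E Z_m^2=z_m^2\,\E(1+Q(q))^m\le z_m^2\,\E\exp\bigl(Cm|q|+CmN^{-1/2}\bigr)=z_m^2e^{O(L^2)}.
\]
The number of directed edges is at most $N$ times the number of vertices.\hfill$\square$

\section{Derivation of Lemma~\ref{l:pass}}\label{a:pass}

Read the path backwards from $x_s$, and list the weights in the order in which they are first flipped. The signs $\zeta_i=-\xi_i(x_s)_i$ are independent. Let $W_j$ be the sum of the first $j$ signs in the list, so that $W$ is a simple random walk. The last $v$ steps use $j(v)=v-R_v$ distinct weights, and
\[
\xi\cdot x_{s-v}=\xi\cdot x_s+2W_{j(v)}-2E_v .
\]
Here $E_v$ is the sum of $\zeta_i$ over the at most $R_v$ listed weights that these steps flip a positive even number of times. By Hoeffding's inequality, except with probability $e^{-cL^2}$, we have for all $v$ and $j$
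\begin{equation}\label{e:fl}
|E_v|\le\tfrac L4\sqrt{R_v},\qquad|W_j|\le L\sqrt j,\qquad|\xi\cdot x_{s-v}-\xi\cdot x_s|\le L\sqrt v .
\end{equation}
This exceptional probability does not affect either bound.

(a) Suppose that~\eqref{e:fl} holds, $\tau\ge1$ and $s-k<\tau\le s$. Then $\xi\cdot x_\tau=\kappa$, and all earlier values are smaller. Hence
\[
|\xi\cdot x_s|\le2L\sqrt k,\qquad\xi\cdot x_{s-v}-\xi\cdot x_s\le L\sqrt k\quad\text{for all }v\le s.
\]
The first condition has probability at most $CL\sqrt{k/N}$, even given the signs of the at most $H$ weights used in the last $\bar s$ steps. Put $j_0=k+t^2$. If $j_0>\bar s/4$, this already proves the claim.

Otherwise $j_*:=j(\bar s)\ge\bar s/2$, and $v\le2(j(v)+j_0)$ for $v\le\bar s$. The second condition then gives $W_j\le CL\sqrt{\eta j+j_0}$ for all $j\le j_*$. Define $j_{i+1}=\min(\lfloor j_i/\eta\rfloor,j_*)$, which reaches $j_*$ after $O(\delta^{-2})$ steps. Together with~\eqref{e:fl} we obtain
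\[
W_j-W_{j_i}\le CL\sqrt{j_i}\qquad\text{for }j_i<j\le j_{i+1}.
\]
These events are independent for different $i$. By the reflection principle, the $i$th has probability at most $CL\sqrt{j_i/j_{i+1}}$. The total probability is therefore at most $L^C\sqrt{j_0/\bar s}\,\sqrt{k/N}$, and $j_0\le2t^2k$.

(b) Put $\varepsilon=L\eta^{1/4}$ and $j_*=j(s)$, and note that $v\le2j(v)$. Let $\mathcal W$ be the event that
\[
W_j<0\quad\text{for }1\le j\le j_*,\qquad W_j\le-\varepsilon\sqrt j\quad\text{for }\tfrac12\eta^{-1/2}\le j\le j_* .
\]
If $j(v)<\frac12\eta^{-1/2}$, then $R_v=0$. Otherwise~\eqref{e:fl} gives $|E_v|<\varepsilon\sqrt{j(v)}$. So $\mathcal W$, \eqref{e:fl} and $\xi\cdot x_s=1$ together imply $\tau=s$.

To bound $\Pr(\mathcal W)$, extend $W$ to $4s$ steps. It stays negative with probability at least $c/\sqrt s$. Let $k\in[\frac14\eta^{-1/2},s]$ be a power of two. Consider the event that $W$ stays negative and exceeds $-\varepsilon\sqrt{2k}$ at some time in $[k,2k]$. By the Markov property at the first such time, this event has probability at most
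\[
\frac C{\sqrt k}\cdot\frac{C\varepsilon\sqrt k}{\sqrt s}.
\]
The sum over $k$ is $O(L\varepsilon/\sqrt s)=o(1/\sqrt s)$. Hence $\Pr(\mathcal W)\ge c/\sqrt s$.

Finally, \eqref{e:fl} gives $|W_{j_*}|\le\sqrt N$. Given the listed signs with this property, the remaining signs make $\xi\cdot x_s=1$ with probability at least $c/\sqrt N$. Thus $\Pr(\tau=s)\ge c/\sqrt{Ns}-e^{-cL^2}\ge c/N$.\hfill$\square$

\end{document}
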